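# When Can a Data-Driven Trade-Off Dominate Sample Average Approximation under Gaussian Linear Uncertainty? Size, Shape, and Dimension Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trade-off (TRO) model of Tsang and Shehadeh mixes sample average approximation (SAA) with distributionally robust optimization through a size parameter and a shape parameter. We ask whether these parameters can be chosen from the data so that the expected out-of-sample cost is never above that of SAA and is sometimes below it. We study programs over a compact set in $\mathbb R^n$ whose objective is a known continuous cost plus a Gaussian linear term with unknown mean and known nonsingular covariance. For smooth convex costs on smooth, positively curved convex sets, we give a complete criterion: SAA can be dominated if and only if $n\ge6$ and an explicit one-form on the boundary is not exact. In that case, a TRO model with a data-driven shape is strictly better for every mean and every sample size. In contrast, no data-driven size dominates SAA on these programs when the shape is fixed, smooth, and nondegenerate. For a convex quadratic cost on an ellipsoid, the one-form is not exact precisely when the cost, constraint, and covariance matrices are linearly independent (for $n\ge3$). We also show that SAA cannot be dominated for Lipschitz costs on finite unions of polytopes in any dimension, for convex Lipschitz programs with $n\le5$, or for any program in the class with $n\le4$. Both dimension bounds are sharp.

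## 1. Introduction

We study stochastic programs in which the uncertainty enters linearly:
$$
\min_{x\in\mathcal X}\ \mathbb E\big[f(x,\xi)\big],\qquad f(x,\xi)=c(x)-\xi^\top x. \tag{1}
$$
Throughout, $\mathcal X\subset\mathbb R^n$ is nonempty and compact, and $c$ is a known continuous function. The vector $\xi$ has law $\mathcal N(\mu,\Sigma)$, where $\Sigma\succ0$ is known and $\mu\in\mathbb R^n$ is unknown. We write $F_y(x)=c(x)-y^\top x$, so the true objective is $F_\mu$.

The decision-maker has $N$ independent observations, with empirical distribution $\widehat{\mathbb P}_N$ and mean $\bar\xi$. Sample average approximation (SAA) returns $\hat x(\bar\xi)$, where $\hat x(y)$ is a measurably selected minimizer of $F_y$ over $\mathcal X$.

Distributionally robust optimization (DRO) instead minimizes the worst expected cost over an ambiguity set (Delage and Ye, 2010; Mohajerin Esfahani and Kuhn, 2018). Tsang and Shehadeh (2024) interpolate between the two approaches with the trade-off (TRO) model
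$$
\min_{x\in\mathcal X}\Big\{(1-\theta)\,\mathbb E_{\widehat{\mathbb P}_N}[f(x,\xi)]+\theta\sup_{\mathbb Q\in\mathcal P_N}\mathbb E_{\mathbb Q}[f(x,\xi)]\Big\}. \tag{2}
$$
They call $\theta\in[0,1]$ the *size* parameter and the set $\mathcal P_N$ the *shape* parameter. In their experiments, an intermediate size often has a lower out-of-sample cost than SAA. That size is selected using the test distribution, however. This leaves open whether the advantage can be guaranteed when the parameters must be chosen from the sample.

To state the question precisely, let a *rule* $\delta$ be any measurable, possibly randomized, map from the sample to $\mathcal X$. Its expected out-of-sample cost is
$$
J(\mu,\delta)=\mathbb E_\mu[F_\mu(\delta)].
$$
A rule is *no worse than SAA* if $J(\mu,\delta)\le J(\mu,\mathrm{SAA})$ for every $\mu$. It *dominates* SAA if the inequality is also strict for some $\mu$. SAA is *admissible* if no rule dominates it.

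Most comparisons of SAA with robust models concern a given distribution or a large-sample limit. Anderson and Philpott (2022) and Gotoh et al. (2025) study when a small robust or optimistic perturbation helps. Lam (2021) rules out first-order improvements for a broad class of methods, and Lam and Wang (2026) obtain such improvements from side information. Yang and Yuan (2026) determine local minimax rates for linear objectives. Gupta and Kallus (2022) show that shrinkage helps when many problems are pooled. These results address different criteria from domination at a fixed sample size.

Domination is well understood for $c(x)=\|x\|^2/2$ without constraints. With $\Sigma=I$, SAA is then inadmissible exactly when $n\ge3$ (Stein, 1956). Davarnia and Cornuéjols (2017) carried this phenomenon over to quadratic stochastic programs.

The closest work to ours is Basu et al. (2021), who study compact feasible sets. They prove that SAA is admissible for linear objectives in every dimension, and for $c(x)=\|x\|^2/2$ on a box when $n\le4$. They leave open the box in higher dimensions and, more generally, convex quadratic objectives on compact convex sets. We answer both questions. SAA is admissible on every box, but it can be inadmissible on an ellipsoid, and six is the first dimension in which a convex quadratic program on a compact convex set allows this.

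Our proofs use two classical tools: the limiting Bayes argument of Blyth (1951) and the integration-by-parts identity of Stein (1981). Our view of an improvement as a flow from infinity is guided by Brown (1971), and Brown (1980) showed that the critical dimension can depend on the loss. The new ingredients are priors adapted to the feasible set and an improvement that circulates the decision along the boundary.

### 1.1. Contributions

All results concern model (1).

- *An exact criterion for domination.* For smooth convex costs on smooth, positively curved convex sets, SAA is inadmissible if and only if $n\ge6$ and the program is *twisted*, a condition on one line integral (Theorem 3). For quadratic costs on ellipsoids, this reduces to the linear independence of three matrices (Corollary 1).

- *A separation between size and shape.* Whenever SAA is inadmissible in this class, it is dominated by a TRO model with a data-driven convex shape containing $\widehat{\mathbb P}_N$ (Theorem 3). With a fixed, smooth, nondegenerate shape, no method of choosing the size dominates SAA, including cross-validation (Theorem 4).

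- *Admissibility for polyhedral and mixed-integer sets.* For Lipschitz costs on finite unions of polytopes, SAA is admissible in every dimension (Theorem 2).

- *Sharp dimension bounds.* SAA is always admissible when $n\le4$. For convex Lipschitz programs, it is admissible when $n\le5$ (Theorem 1). Neither bound can be raised (Proposition 1 and Corollary 1).

### 1.2. Structure of the paper

Section 2 treats low-dimensional and polyhedral programs. Section 3 treats curved feasible sets and compares size with shape. Section 4 gives explicit examples, and Section 5 concludes. All proofs are in Appendix A.

### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean norm, $B_R$ for the centered ball of radius $R$, and $\mathbb S$ for the unit sphere. The standard Gaussian density is $\gamma$, and $(a)_+=\max\{a,0\}$. The letter $C$ denotes a finite constant that may depend on the program and change from line to line. Smooth means $C^\infty$.

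## 2. Programs on Which SAA Cannot Be Dominated

The results of this section apply to all rules. In particular, they apply to (2) with any data-driven size and shape.

### 2.1. Low-Dimensional Programs

**Theorem 1.** *SAA is admissible for every $N\ge1$ in each of the following cases.*

*(i) $n\le4$.*

*(ii) $n\le5$, the set $\mathcal X$ is convex, and $c$ is convex and Lipschitz on $\mathcal X$.*

Part (i) requires no convexity. Compactness alone therefore postpones the Stein effect by at least two dimensions.

### 2.2. Polyhedral and Mixed-Integer Programs

**Theorem 2.** *Suppose that $\mathcal X$ is a finite union of polytopes and that $c$ is Lipschitz on $\mathcal X$. Then SAA is admissible for all $n\ge1$ and $N\ge1$.*

The proofs of Theorems 1 and 2 show slightly more. Any rule that differs from SAA with positive probability is strictly worse than SAA for some mean.

**Example 1.** Theorem 2 covers every quadratic cost on a box, which settles the first question of Basu et al. (2021). It also covers bounded mixed-integer linear feasible sets. Another instance is mean-variance portfolio selection over the simplex with known covariance, with or without cardinality constraints.

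## 3. Programs with Curved Feasible Sets

We now turn to a class in which SAA can be dominated.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^n$, with $n\ge2$, is a convex body whose boundary is smooth and has positive principal curvatures. The cost $c$ is convex and smooth on a neighborhood of $\mathcal X$.

### 3.1. A Necessary and Sufficient Condition

For $x\in\partial\mathcal X$, let $\nu(x)$ be the outer normal, scaled so that $\nu^\top\Sigma^{-1}\nu=1$.

**Definition 1 (Twisted program).** The program is *twisted* if the one-form
$$
\omega=\nu(x)^\top\Sigma^{-1}\nabla^2c(x)\,dx \tag{3}
$$
has a nonzero integral along some smooth closed curve in $\partial\mathcal X$. Equivalently, $\omega$ is not exact on $\partial\mathcal X$.

This condition has a geometric meaning. Take $\Sigma=I$. All sample means on the ray $\{\nabla c(x)+t\nu(x):t>0\}$ produce the same SAA decision $x$. If $\omega$ is exact, these rays are orthogonal to a family of closed surfaces, as light rays are orthogonal to wavefronts. In geometrical optics, such a family of rays is called a normal congruence. If the program is twisted, a path can remain orthogonal to the rays and still spiral out to infinity.

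**Theorem 3.** *Under Assumption 1, the following hold for every $N\ge1$.*

*(i) SAA is inadmissible if and only if $n\ge6$ and the program is twisted.*

*(ii) Suppose that $n\ge6$ and the program is twisted, and fix $\theta\in(0,1]$. There is a data-driven convex shape parameter $\mathcal P_N\ni\widehat{\mathbb P}_N$ whose TRO decision $\delta$ satisfies*
$$
J(\mu,\delta)\le J(\mu,\mathrm{SAA})-\frac{\mathbb E_\mu[\chi(\bar\xi)]}{N^2}<J(\mu,\mathrm{SAA})\qquad\text{for all }\mu\in\mathbb R^n .
$$
*Here $\chi\ge0$ is bounded, is positive on a nonempty open set, and does not depend on $N$ or $\mu$.*

The shape in part (ii) consists of the mixtures of $\widehat{\mathbb P}_N$ with one translate of it. It is therefore star-shaped about $\widehat{\mathbb P}_N$, which is the condition of Tsang and Shehadeh (2024) for the TRO ambiguity sets to be nested. The guaranteed gain is of second order in $1/N$, so it is consistent with the first-order results cited in Section 1.

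An informal count explains the number six. At distance $t$ from the origin, move the decision by an amount $t^{-k}$ around a closed curve on which (3) has a nonzero integral. Curvature makes the in-sample loss of order $t^{1-2k}$. The twist gives this displacement field an inward flux of order $t^{n-2-k}$ through the sphere of radius $t$. If the flux grows with $t$, Stein's identity converts it into a gain of order $t^{-k-2}$. The gain can cover the loss when $k\ge3$, and the flux grows when $k<n-2$. Both conditions can hold exactly when $n\ge6$.

### 3.2. Choosing Only the Size Parameter

A common practice is to fix the shape and tune the size.

**Definition 2 (Fixed shape and size rule).** A shape parameter is *fixed* if there is a nonempty compact set $\mathcal U$, independent of the data, such that the set of means of the distributions in $\mathcal P_N$ is either (a) always $\mathcal U$, or (b) always $\bar\xi+\mathcal U$. With $\sigma(x)=\max_{z\in\mathcal U}(-z^\top x)$, its *penalty* is $G=c+\sigma$ in case (a) and $G=\sigma$ in case (b). A *size rule* is a rule whose decision solves (2) for some $\theta\in[0,1]$, which may depend on the whole sample and on auxiliary randomness.

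Case (a) includes robust optimization over a given compact uncertainty set. Case (b) includes Wasserstein balls of fixed radius on $\mathbb R^n$.

**Assumption 2.** The penalty $G$ is smooth near $\partial\mathcal X$, and all critical points of its restriction to $\partial\mathcal X$ are nondegenerate.

Translating $\mathcal U$ adds a linear function to $G$. Hence, if $G$ is smooth near $\partial\mathcal X$, Assumption 2 holds for almost every translate of $\mathcal U$ (Guillemin and Pollack, 1974, Chapter 1, §7).

**Theorem 4.** *Suppose that the shape is fixed and that Assumptions 1 and 2 hold. For every $n\ge2$ and $N\ge1$, a size rule either equals SAA almost surely or has a strictly larger expected out-of-sample cost for some $\mu$.*

For twisted programs with $n\ge6$, a uniform improvement therefore exists, but no selection from the solution spectrum of such a shape achieves one. A small increase in the size moves the decision along a gradient field, whereas the improvement in Theorem 3 moves it around closed curves.

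## 4. Examples

### 4.1. Quadratic Costs on Ellipsoids

**Corollary 1.** *Let $\mathcal X=\{x:x^\top Mx\le1\}$ and $c(x)=x^\top Qx/2$, where $M\succ0$ and $Q\succeq0$.*

*(i) For $n\ge3$, the program is twisted if and only if $M$, $Q$, and $\Sigma$ are linearly independent. Hence SAA is inadmissible if and only if $n\ge6$ and these matrices are linearly independent.*

*(ii) Suppose that $M$ has distinct eigenvalues and that the shape is a Euclidean Wasserstein ball of fixed positive radius around $\widehat{\mathbb P}_N$. Then no size rule dominates SAA.*

Thus SAA is inadmissible for almost every such program when $n\ge6$. One instance is
$$
M=I,\qquad Q=\operatorname{diag}(2,1,1,1,1,1),\qquad \Sigma=\operatorname{diag}(1,2,1,1,1,1).
$$
This answers the second question of Basu et al. (2021) in the negative and shows that Theorem 1(ii) is sharp.

### 4.2. A Dominating Size Rule in Dimension Five

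When the cost is not Lipschitz, tuning the size can be enough.

**Proposition 1.** *Let $n\ge5$, $\Sigma=I$, $\mathcal X=B_1$, and $c(x)=-3(1-\|x\|)^{1/3}$. Let the shape be the Euclidean Wasserstein ball of radius one around $\widehat{\mathbb P}_N$. With $r=\|\bar\xi\|$, set $\theta=0$ if $r\le4$, and otherwise set*
$$
\theta=r-\Big(r^{-3/2}+\frac{\sqrt r-2}{2Nr^4}\Big)^{-2/3}.
$$
*Then $\theta\in[0,1]$, and for all $N\ge1$ and $\mu\in\mathbb R^n$ the TRO decision $\delta$ satisfies*
$$
J(\mu,\delta)\le J(\mu,\mathrm{SAA})-\frac1{12N^2}\,\mathbb E_\mu\big[r^{-9/2}\mathbf 1\{r>4\}\big].
$$

This cost is convex and continuous. Hence Theorem 1(i) is sharp, and the Lipschitz condition in Theorem 1(ii) cannot be dropped.

## 5. Conclusion

Under Gaussian linear uncertainty, the geometry of the program decides whether a data-driven trade-off can be uniformly better than SAA. For Lipschitz costs on polyhedral sets, it cannot. For smooth convex costs on smooth, positively curved sets, it can exactly when the program is twisted and has at least six variables. On those programs, adapting the shape succeeds, while adapting only the size of a smooth nondegenerate shape fails.

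The results have three limitations. First, they do not cover unknown covariance or losses that are nonlinear in $\xi$, such as the inventory and CVaR examples of Tsang and Shehadeh (2024). Second, Theorem 4 does not cover nonsmooth or degenerate penalties. Third, we have not optimized the gain in Theorem 3 and do not claim that it is large in practice. Finding the largest uniform gain is a natural next problem.

## Appendix A. Proofs

### A.1. Preliminaries

The substitution $x\mapsto\Sigma^{1/2}x$, $\xi\mapsto\Sigma^{-1/2}\xi$ preserves $\xi^\top x$, the form (3), and the hypotheses of Theorems 1–4. We may therefore take $\Sigma=I$.

To prove that a rule cannot dominate SAA, we rescale once more, so that the sample mean $Y$ has law $\mathcal N(\mu,I)$. This multiplies (3) by a positive constant. When constructing dominating rules, we keep $Y=\bar\xi\sim\mathcal N(\mu,I/N)$.

Define
$$
\phi(y)=-\min_{x\in\mathcal X}F_y(x),\qquad \Delta(x,y)=F_y(x)-F_y(\hat x(y))\ge0 .
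$$
The function $\phi$ is convex, and every minimizer of $F_y$ is a subgradient of $\phi$ at $y$. The minimizer is thus unique for almost every $y$. We also use
$$
\begin{aligned}
D(y,s)&=\max_{x\in\mathcal X}\big\{s^\top(x-\hat x(y))-\Delta(x,y)\big\}\\
&=F_{y+s}(\hat x(y))-F_{y+s}(\hat x(y+s))\\
&=\phi(y+s)-\phi(y)-s^\top\hat x(y).
\end{aligned}
$$
As a function of $s$, this is nonnegative, convex, and Lipschitz with constant $\operatorname{diam}\mathcal X$.

Since $F_\mu(x)=F_y(x)+(y-\mu)^\top x$, every rule satisfies
$$
J(\mu,\delta)-J(\mu,\mathrm{SAA})=\mathbb E_\mu\big[\Delta(\delta,Y)+(Y-\mu)^\top g\big],\qquad g=\delta-\hat x(Y). \tag{4}
$$
If $g$ is a Lipschitz function of $Y\sim\mathcal N(\mu,I/N)$, Gaussian integration by parts gives
$$
J(\mu,\delta)-J(\mu,\mathrm{SAA})=\mathbb E_\mu\big[\Delta(\delta,Y)+N^{-1}\operatorname{div}g(Y)\big]. \tag{5}
$$

Now let $Y\sim\mathcal N(\mu,I)$. By sufficiency, the conditional law of $\delta$ given $Y=y$ does not depend on $\mu$. Let $\bar\Delta(y)$ and $\bar g(y)$ be the conditional means of $\Delta(\delta,Y)$ and $g$. A *prior* is a function $\pi\ge0$ with $0<\int(1+\|\mu\|)\pi(\mu)\,d\mu<\infty$. Its *marginal* is $m=\gamma*\pi$. The next lemma is a form of Blyth's argument.

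**Lemma 1.** *Let $\delta$ be no worse than SAA.*

*(i) Every marginal satisfies $\int m\bar\Delta\le\int\nabla m^\top\bar g$.*

*(ii) Suppose that $\delta\in\mathcal S(Y)$ almost surely, for some sets $\mathcal S(y)\subseteq\mathcal X$. Let $m_R$ be marginals with $m_R\to1$ pointwise as $R\to\infty$, and put $s_R=2\nabla\log m_R$. Suppose that*
$$
m_R(y)\big\{s_R(y)^\top(x-\hat x(y))-\Delta(x,y)\big\}\le e_R(y)\quad\text{for all }x\in\mathcal S(y),
$$
*where $\int e_R\to0$. Then $\delta=\hat x(Y)$ almost surely. In particular, this conclusion holds if $\int m_R\,D(y,s_R)\,dy\to0$.*

*Proof.* For (i), integrate (4) against $\pi$ and use $\nabla m(y)=\int(\mu-y)\gamma(y-\mu)\pi(\mu)\,d\mu$. For (ii), part (i) gives
$$
\int m_R\bar\Delta\le\int\big(2\nabla m_R^\top\bar g-m_R\bar\Delta\big)\le\int e_R .
$$
By Fatou's lemma, $\int\bar\Delta=0$. So $\delta$ minimizes $F_Y$ almost surely, and this minimizer is almost surely unique. ∎

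### A.2. Proof of Theorem 1

*Step 1.* We show that in both cases
$$
\int_{B_R}D(y,-ay)\,dy\le Ca^2R^4\qquad(R\ge1,\ 0<a\le1/2). \tag{6}
$$
Write $z=(1-a)y$.

In case (i), put $b(y)=c(\hat x(y))$, which is bounded. Since $F_z=(1-a)F_y+ac$ and $\hat x(y)$ minimizes $F_y$,
$$
D(y,-ay)\le a\,[b(y)-b(z)].
$$
Moreover,
$$
\int_{B_R}[b(y)-b(z)]\,dy=\int_{B_R}b-(1-a)^{-n}\int_{B_{(1-a)R}}b\le CaR^n .
$$
This proves (6) for $n\le4$.

In case (ii), extend $c$ to a convex $L$-Lipschitz function on $\mathbb R^n$. By optimality, there is $q\in\partial c(\hat x(y))$ such that $y-q$ lies in the normal cone of $\mathcal X$ at $\hat x(y)$. We have $\|q\|\le L$. Since $z+aq=q+(1-a)(y-q)$, the point $\hat x(y)$ also minimizes $F_{z+aq}$. Therefore
$$
D(y,-ay)\le aq^\top(\hat x(y)-\hat x(z)).
$$
The subgradient inequalities at $z+aq$ and at $z$ give
$$
aq^\top\hat x(y)\le\phi(z+2aq)-\phi(z+aq)\le\phi(z+2aq)-\phi(z)-aq^\top\hat x(z).
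$$
Hence $D(y,-ay)\le D(z,2aq)$.

Let $h=2aL\sqrt n$. The vector $2aq$ lies in the convex hull of the points $\pm he_i$, where the $e_i$ are the coordinate vectors. Since $D(z,\cdot)$ is convex and nonnegative,
$$
D(y,-ay)\le\sum_{i=1}^n\big[\phi(z+he_i)+\phi(z-he_i)-2\phi(z)\big].
$$
The integral of the $i$th term along a line parallel to $e_i$ is $h^2$ times the total increase of $\partial_i\phi$ on that line. It is thus at most $h^2\operatorname{diam}\mathcal X$. Integrating over the lines that meet $B_R$ bounds the left side of (6) by $Ca^2R^{n-1}$. This proves (6) for $n\le5$.

*Step 2.* For $0<\varepsilon\le1/4$, the function $m_\varepsilon(y)=e^{-\varepsilon\|y\|^2/2}$ is the marginal of a multiple of a Gaussian density. Writing $m_\varepsilon(y)=\int_{\|y\|}^\infty\varepsilon Re^{-\varepsilon R^2/2}\,dR$ and applying (6), we obtain
$$
\int m_\varepsilon(y)\,D(y,-\eta\varepsilon y)\,dy\le C\eta^2\qquad(0<\eta\le2). \tag{7}
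$$

Let $\delta$ be no worse than SAA. Since $\nabla m_\varepsilon=-\varepsilon y\,m_\varepsilon$, the definition of $D$ gives
$$
\eta\,\nabla m_\varepsilon^\top\bar g\le m_\varepsilon\bar\Delta+m_\varepsilon D(y,-\eta\varepsilon y). \tag{8}
$$
Take $\eta=2$. Lemma 1(i), (7), and (8) show that $\int m_\varepsilon\bar\Delta\le C$. Letting $\varepsilon\to0$ gives $\int\bar\Delta<\infty$.

Next, apply (8) only outside $B_R$, with arbitrary $\eta\in(0,2]$. This yields
$$
\int m_\varepsilon\bar\Delta\le\int_{B_R}\nabla m_\varepsilon^\top\bar g+\frac1\eta\int_{B_R^c}\bar\Delta+C\eta .
$$
Let $\varepsilon\to0$, then $R\to\infty$, and then $\eta\to0$. We get $\int\bar\Delta=0$, so $\delta$ equals SAA almost surely. ∎

### A.3. Proof of Theorem 2

We first construct a norm that is flat across each of finitely many hyperplanes.

**Lemma 2.** *For every finite set $\mathcal E\subset\mathbb R^n\setminus\{0\}$, there are $\eta>0$ and a norm $\tau$ with the following properties. First, $\|y\|\le\tau(y)\le\sqrt2\|y\|$. Second, for each $e\in\mathcal E$, the directional derivative $\partial_e\tau$ vanishes on the open cone $\{y:|e^\top y|<\eta\|e\|\|y\|\}$.*

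*Proof.* Let $\mathcal F$ consist of $\mathbb R^n$ and all intersections of the hyperplanes $e^\perp$, $e\in\mathcal E$. Since $\mathcal F$ is finite, there is $A\ge1$ such that
$$
\operatorname{dist}(y,S\cap H)^2\le A\big[\operatorname{dist}(y,S)^2+\operatorname{dist}(y,H)^2\big]
$$
for all $y$ and all $S,H\in\mathcal F$. Put $\epsilon_S=\eta^2(4A)^{\operatorname{codim}S}$, with $\eta$ so small that every $\epsilon_S\le1/2$. With $P_S$ the orthogonal projection onto $S$, define
$$
\tau(y)^2=\max_{S\in\mathcal F}\frac{\|P_Sy\|^2}{1-\epsilon_S}.
$$
Then $\tau$ is a norm with the stated bounds.

Let $H=e^\perp$, $\|y\|=1$, and $\operatorname{dist}(y,H)<\eta$. Suppose that the maximum is attained at some $S\not\subseteq H$. Since $\tau(y)\ge1$, we have $\operatorname{dist}(y,S)^2\le\epsilon_S$. For $S'=S\cap H$, it follows that
$$
\operatorname{dist}(y,S')^2<2A\epsilon_S=\epsilon_{S'}/2.
$$
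Thus
$$
\frac{\|P_{S'}y\|^2}{1-\epsilon_{S'}}>\frac{1-\epsilon_{S'}/2}{1-\epsilon_{S'}}\ge\frac1{1-\epsilon_{S'}/2}\ge\frac1{1-\epsilon_S}\ge\tau(y)^2,
$$
a contradiction. On the cone, the maximum can therefore be restricted to subspaces of $e^\perp$. The corresponding terms are constant in direction $e$. ∎

We now prove the theorem. Let $\mathcal E$ be the set of nonzero differences of vertices, taken within and across the polytopes that form $\mathcal X$. With $\tau$ from Lemma 2, use the prior
$$
\pi_R(\mu)=\exp\{-(\tau(\mu)-R)_+\}.
$$
Then $m_R\to1$ pointwise. Also $\|\nabla\pi_R\|\le\sqrt2\,\pi_R$, so $\|s_R\|\le3$.

Fix $y$, and let $x=\hat x(y)$ and $x'=\hat x(y+s_R(y))$. Let $L$ be the Lipschitz constant of $c$ and let $d=\operatorname{diam}\mathcal X$.

The point $x$ lies in the relative interior of a face of one of the polytopes. For each vertex $v$ of that face, small moves from $x$ in both directions $\pm(v-x)$ are feasible. Optimality then gives $|y^\top(v-x)|\le Ld$. In the same way, $x'$ is a convex combination of vertices $v'$ with $|y^\top(v'-x')|\le(L+3)d$. Comparing $x$ and $x'$ in both objectives gives $|y^\top(x'-x)|\le(L+3)d$.

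Hence $x'-x$ is a convex combination of vectors $e\in\mathcal E\cup\{0\}$ with $|e^\top y|\le C_0:=3(L+3)d$. Consequently,
$$
m_R(y)D(y,s_R)\le2\nabla m_R(y)^\top(x'-x)\le2\sum_{e\in\mathcal E}|\partial_em_R(y)|\,\mathbf 1\{|e^\top y|\le C_0\}.
$$
Since $\partial_em_R=\gamma*\partial_e\pi_R$, integration gives
$$
\int m_RD(y,s_R)\,dy\le2\sum_{e\in\mathcal E}\int|\partial_e\pi_R(\mu)|\;\mathbb P_\mu\big(|e^\top Y|\le C_0\big)\,d\mu .
$$
The integrand vanishes unless $\tau(\mu)\ge R$ and $|e^\top\mu|\ge\eta\|e\|\|\mu\|$. On that set it is at most $C\exp(-\eta^2\|\mu\|^2/4)$. The right side thus tends to zero, and Lemma 1(ii) completes the proof. ∎

### A.4. Ray Coordinates

Suppose that Assumption 1 holds. Let $h$ be the support function of $\mathcal X$ and put $x(\cdot)=\nabla h$. We use three standard facts about smooth, positively curved bodies (Schneider, 2014).

- The map $u\mapsto x(u)$ is a diffeomorphism from $\mathbb S$ to $\partial\mathcal X$, and $u$ is the outer normal at $x(u)$.
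- Its derivative $W=W(u)$ is symmetric and positive definite on $u^\perp$.
- There is $\kappa>0$ such that $u^\top(x(u)-x)\ge\kappa\|x-x(u)\|^2$ for all $u\in\mathbb S$ and $x\in\mathcal X$.

Put $q(u)=\nabla c(x(u))$, and write
$$
y=q(u)+tu,\qquad t>0,\ u\in\mathbb S .
$$
For $x=x(u)+g\in\mathcal X$, we have
$$
F_y(x)-F_y(x(u))=\big[c(x)-c(x(u))-q^\top g\big]-t\,u^\top g.
$$
The bracket lies between $0$ and $C\|g\|^2$. Thus $x(u)$ is the unique minimizer of $F_y$, and
$$
\kappa t\|g\|^2\le-t\,u^\top g\le\Delta(x,y)\le C\|g\|^2-t\,u^\top g. \tag{9}
$$
In particular, $y$ determines $(t,u)$. By the optimality condition, every $y$ with $\|y\|>\max_{\mathcal X}\|\nabla c\|$ has such a representation.

The Jacobian $j(t,u)$ of this parametrization is the determinant of $tI+P_{u^\perp}dq$ on $u^\perp$. It is a monic polynomial in $t$ of degree $n-1$, with coefficients smooth in $u$. For large $t_0>1$, the pair $(t,u)$ therefore gives smooth coordinates on $\{t>t_0\}$, an open set with bounded complement. On this set, $t=\|y\|+O(1)$, and derivatives with respect to $y$ satisfy
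$$
|\partial^\alpha t|\le C_\alpha t^{1-|\alpha|},\qquad\|\partial^\alpha u\|\le C_\alpha t^{-|\alpha|}. \tag{10}
$$
To verify (10), rescale the map $tu\mapsto y$ by a factor $R$. It becomes $z\mapsto z+R^{-1}q(z/\|z\|)$, which tends to the identity in every $C^k$ norm on a fixed annulus. The inverse maps thus have uniformly bounded derivatives on a smaller annulus.

Finally, the form (3) becomes $\omega=u^\top dq$ on $\mathbb S$, and
$$
u^\top dy=dt+\omega. \tag{11}
$$

### A.5. Proof of Theorem 3

For $n\le5$, admissibility follows from Theorem 1(ii). Step 1 proves admissibility for untwisted programs. Steps 2–5 prove part (ii), which supplies the remaining implication of part (i).

*Step 1: untwisted programs.* Suppose that $\omega=dv$ for a smooth function $v$ on $\mathbb S$. By (11), the function $\tau=t+v(u)$ satisfies $\nabla\tau=u$.

Fix a smooth nondecreasing function $\rho$ with $\rho=0$ on $(-\infty,1]$ and $\rho'=1$ on $[2,\infty)$. For large $R$, put $p=\exp\{-\rho(\tau/R)\}$, extended by $1$ outside $\{t>t_0\}$. This function is smooth, and (10) gives
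$$
|\partial^\alpha p|\le C_\alpha R^{-|\alpha|}p,\qquad\int p\le CR^n. \tag{12}
$$

We construct a prior whose marginal is close to $p$. Let $\mathcal L=\frac12\sum_i\partial_i^2$, and set
$$
\pi_R=\sum_{k=0}^{n-1}\frac{(-\mathcal L)^kp}{k!}.
$$
By (12), $\pi_R=p\,(1+O(R^{-2}))$, so $\pi_R$ is a prior for large $R$. Let $e^{a\mathcal L}$ denote convolution with $\mathcal N(0,aI)$. Differentiating $e^{a\mathcal L}\sum_{k<n}(-a\mathcal L)^kp/k!$ in $a$ and integrating over $[0,1]$ gives
$$
m_R-p=\int_0^1\frac{(-a)^{n-1}}{(n-1)!}\,e^{a\mathcal L}\mathcal L^np\,da .
$$
The function $\log p$ is $O(1/R)$-Lipschitz, so $e^{a\mathcal L}p\le Cp$. Together with (12), this shows that
$$
|m_R-p|+\|\nabla m_R-\nabla p\|\le CR^{-2n}p .
$$
Hence $m_R\to1$ pointwise, and $s_R=2\nabla\log p+O(R^{-2n})$ uniformly.

Wherever $2\nabla\log p$ is nonzero, it equals $O(1/R)\,u$, and $t\ge R-C$. Adding it to $y$ therefore keeps the point on the same ray, so $D(y,2\nabla\log p)=0$. Since $D(y,\cdot)$ is Lipschitz,
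$$
\int m_RD(y,s_R)\,dy\le CR^{-n}\to0 .
$$
By Lemma 1(ii), SAA is admissible.

*Step 2: a rotation that detects the twist.* From now on, $n\ge6$, the program is twisted, and $Y=\bar\xi\sim\mathcal N(\mu,I/N)$. No constant below depends on $N$.

Because $\mathbb S$ is simply connected, $d\omega$ is nonzero on an open set. The function $h$ cannot vanish on an open subset of $\mathbb S$, since $x(u)=\nabla h(u)$ is injective on $\mathbb S$. We can thus choose $u_0\in\mathbb S$ and orthonormal vectors $e_1,e_2\perp u_0$ with
$$
h(u_0)\ne0,\qquad d\omega_{u_0}(e_1,e_2)\ne0.
$$
Let $O_\vartheta$ be the rotation by angle $\vartheta$ in the plane of $e_1,e_2$, and let $V$ be its generating vector field on $\mathbb S$. Define
$$
w=\omega(V),\qquad\bar w(u)=\frac1{2\pi}\int_0^{2\pi}w(O_\vartheta u)\,d\vartheta,\qquad v(u)=\frac1{2\pi}\int_0^{2\pi}\vartheta\,w(O_\vartheta u)\,d\vartheta .
$$
Integration by parts gives $dv(V)=w-\bar w$.

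The number $2\pi\bar w(u)$ is the integral of $\omega$ along the orbit of $u$. By Stokes' theorem, it is nonzero for small orbits around $u_0$ in the two-sphere spanned by $u_0,e_1,e_2$. Reversing the rotation if necessary, assume that it is positive on one such orbit, chosen so small that $h$ has the sign of $h(u_0)$ on it.

Let $\iota=\operatorname{sign}h(u_0)$. Averaging a bump function over the rotations gives a smooth, $O_\vartheta$-invariant function $\beta\ge0$, not identically zero, on whose support both $\bar w$ and $\iota h$ are bounded below by positive constants.

*Step 3: a tangential field with negative divergence.* Use the coordinates $(\tau,u)$, where $\tau=t+v(u)$. The volume element is $j\,d\tau\,du$. In these coordinates, consider the vector field
$$
Z=V-\bar w\,\partial_\tau .
$$
Since $dt(Z)=-\bar w-dv(V)=-w$, its Euclidean representation is
$$
Z=tV+dq(V)-wu.
$$
As $w=u^\top dq(V)$, we have $Z\perp u$. By (10), $\|Z\|\le C\tau$ and $\|\nabla Z\|\le C$ for large $\tau$.

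Fix a large $T$. On $\{\tau>T\}$, put
$$
a=\frac{(\tau^{n-5}-T^{n-5})\,\beta(u)}{j}\,Z,
$$
and put $a=0$ elsewhere. This field is Lipschitz. On $\{\tau>T\}$, (10) gives
$$
\|a\|\le C\beta\tau^{-3},\qquad\|\nabla a\|\le C\tau^{-4}. \tag{13}
$$
The field $\beta V$ has zero divergence on $\mathbb S$, because the rotations preserve both surface measure and $\beta$. The coordinate formula for the divergence therefore gives, on $\{\tau>T\}$,
$$
\operatorname{div}a=-\frac{(n-5)\,\tau^{n-6}\beta\,\bar w}{j}\le-\kappa_1\beta\tau^{-5} \tag{14}
$$
for some $\kappa_1>0$. This is where $n\ge6$ is used.

*Step 4: the dominating rule.* Let $\varepsilon=\varepsilon_0/N$, with $\varepsilon_0\in(0,1]$ to be chosen. On $\{\tau>T\}$, define
$$
u'=\frac{u+\varepsilon W^{-1}a}{\|u+\varepsilon W^{-1}a\|},\qquad\delta(y)=x(u').
$$
This is well defined because $a\perp u$. Elsewhere, put $\delta(y)=\hat x(y)$. The rule is feasible.

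Extend $W^{-1}$ by zero on the span of $u$, and let
$$
r(u,b)=x(u+W^{-1}b)-x(u)-P_{u^\perp}b.
$$
This function is smooth on $\mathbb S\times\mathbb R^n$ and vanishes to second order at $b=0$. For bounded $b$, it therefore satisfies $\|r\|+\|\partial_ur\|\le C\|b\|^2$ and $\|\partial_br\|\le C\|b\|$.

The displacement $g=\delta-\hat x$ equals $\varepsilon a+r(u,\varepsilon a)$ on $\{\tau>T\}$ and zero elsewhere, so it is Lipschitz. On $\{\tau>T\}$, the chain rule with (10), (13), and (14) gives
$$
\operatorname{div}g\le-\kappa_1\varepsilon\beta\tau^{-5}+C\varepsilon^2\beta\tau^{-7}.
$$
Since $u^\top g=u^\top r$, (9) and (13) give
$$
\Delta(\delta,y)\le C\tau\varepsilon^2\|a\|^2\le C\varepsilon^2\beta\tau^{-5}.
$$
Combining the two bounds,
$$
\Delta(\delta,y)+N^{-1}\operatorname{div}g\le N^{-2}\big(C\varepsilon_0^2-\kappa_1\varepsilon_0\big)\,\beta\tau^{-5}\,\mathbf 1\{\tau>T\}
$$
almost everywhere. For small $\varepsilon_0$, identity (5) now gives the inequality in part (ii), with
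$$
\chi=\tfrac12\kappa_1\varepsilon_0\,\beta\tau^{-5}\,\mathbf 1\{\tau>T\}.
$$
The improvement is strict because a Gaussian density is positive everywhere.

*Step 5: realization as a TRO decision.* Where $a(y)=0$, take $\mathcal P_N=\{\widehat{\mathbb P}_N\}$. Elsewhere, put
$$
z=q(u')+(t-\iota)u'.
$$
By (9), $\delta=x(u')$ is the unique minimizer of $F_z$. Since $\|u'-u\|\le C\varepsilon_0\tau^{-3}$,
$$
(z-y)^\top\delta=-\iota h(u)+O(\varepsilon_0).
$$
This is negative if $\varepsilon_0$ is small enough, so $F_z(\delta)>F_y(\delta)$.

Let $\mathcal P_N$ consist of all mixtures of $\widehat{\mathbb P}_N$ and its translate by $(z-y)/\theta$. The objective of (2) is then $\max\{F_y,F_z\}$. Its value at $\delta$ is $F_z(\delta)$, and its value at any other feasible $x$ is at least $F_z(x)>F_z(\delta)$. Hence $\delta$ is the unique TRO decision. ∎

### A.6. Proof of Theorem 4

The objective of (2) is $(1-\theta)F_y+\theta G$ in case (a) of Definition 2, and $F_y+\theta G$ in case (b). A size rule therefore takes values in the set $\mathcal S(y)$ of points that minimize $\lambda_0F_y+\lambda_1G$ over $\mathcal X$ for some nonzero $(\lambda_0,\lambda_1)\ge0$. We verify the hypothesis of Lemma 1(ii) for these sets.

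*Step 1: the prior.* Put $\Gamma(u)=G(x(u))$, and write $\nabla\Gamma$ for its gradient on $\mathbb S$. For $R\ge1$, let
$$
\tau(\mu)=\|\mu\|\,e^{-\Gamma(\mu/\|\mu\|)},\qquad\pi_R=e^{-\tau/R}.
$$
Then $m_R\le1$ and $m_R\to1$ pointwise.

The gradient $\nabla\tau$ is homogeneous of degree zero and equals $e^{-\Gamma(u)}(u-\nabla\Gamma(u))$ at $u\in\mathbb S$. It is thus bounded, and
$$
\|\nabla\tau(\mu)-\nabla\tau(y)\|\le C\|\mu-y\|/\|y\|.
$$
The vector $s_R(y)$ is the mean of $-2\nabla\tau(\mu)/R$ under the density proportional to $\gamma(y-\mu)\pi_R(\mu)$. Since $\log\pi_R$ is uniformly Lipschitz, the mean of $\|\mu-y\|$ under this density is at most $C$. Hence $\|s_R\|\le C/R$ everywhere. In ray coordinates, $y/\|y\|=u+O(1/t)$, and so
$$
s_R=-\frac{\alpha}{R}\big(u-\nabla\Gamma(u)+O(1/t)\big),\qquad\alpha=2e^{-\Gamma(u)}.
$$

Let $t\ge t_1$, where $t_1$ is large and independent of $R$. Then $\alpha/R\le t/2$. For $x=x(u)+g\in\mathcal X$, (9) gives
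$$
s_R^\top g-\Delta(x,y)\le\frac\alpha R\Big(\nabla\Gamma^\top g+\frac{C_1\|g\|}t\Big)-\frac{\kappa t}2\|g\|^2, \tag{15}
$$
where we may take $C_1\ge1$.

*Step 2: away from critical points.* We claim that the left side of (15) is nonpositive whenever $x\in\mathcal S(y)$ and $\|\nabla\Gamma(u)\|\ge2C_1/t$. Suppose that it is positive. Then (15) implies
$$
0<\|g\|\le C\|\nabla\Gamma\|/t. \tag{16}
$$
For large $t_1$, the point $x$ thus lies where $G$ is smooth, and it satisfies the optimality condition
$$
\lambda_0(\nabla c(x)-y)+\lambda_1\nabla G(x)+\lambda_2u'=0,\qquad\lambda_2\ge0. \tag{17}
$$
Here $u'$ is the outer unit normal at $x$ if $x\in\partial\mathcal X$. Otherwise we set $\lambda_2=0$ and $u'=u$. In both cases, $\|u'-u\|\le C\|g\|$ and $\nabla c(x)-y=-tu+O(\|g\|)$.

The component of (17) along $u$ gives $\lambda_0t\le C(\lambda_1+\lambda_2)$. We may therefore normalize so that $\lambda_1+\lambda_2=1$, and then $\lambda_0\le C/t$.

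Put $\zeta=P_{u^\perp}\nabla G(x(u))$, so that $\nabla\Gamma=W\zeta$. The component of (17) orthogonal to $u$ gives
$$
\lambda_1\zeta+\lambda_2P_{u^\perp}u'=O\big((\lambda_0+\lambda_1)\|g\|\big). \tag{18}
$$
Thus $\lambda_1\|\zeta\|\le C\|g\|$, and (16) yields $\lambda_1\le C/t$. For large $t_1$, it follows that $\lambda_2\ge1/2$, so $x=x(u')$ is a boundary point.

Taylor expansion gives $g=WP_{u^\perp}u'+O(\|g\|^2)$. Substituting (18) and using (16), we obtain
$$
g=-\frac{\lambda_1}{\lambda_2}\nabla\Gamma+O(\|g\|/t).
$$
For large $t_1$, the error is at most $\|g\|/4$, and hence
$$
\nabla\Gamma^\top g\le-\tfrac12\|\nabla\Gamma\|\,\|g\|\le-C_1\|g\|/t .
$$
The right side of (15) is then negative. This contradiction proves the claim.

*Step 3: near critical points.* If $\|\nabla\Gamma(u)\|<2C_1/t$, maximizing over $\|g\|$ bounds the right side of (15) by $CR^{-2}t^{-3}$. By Assumption 2, $\Gamma$ has finitely many critical points, and every such $u$ lies within distance $C/t$ of one of them. These directions have surface measure at most $Ct^{-(n-1)}$, while $j\le Ct^{n-1}$.

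On the bounded complement of $\{t\ge t_1\}$, we use the bound $s_R^\top g-\Delta\le C/R$. We can thus choose $e_R$ in Lemma 1(ii) with
$$
\int e_R\le\frac CR+\frac C{R^2}\int_{t_1}^\infty t^{-3}\,dt\longrightarrow0 .
$$
Every size rule that is no worse than SAA therefore equals SAA almost surely. ∎

### A.7. Proof of Corollary 1

Standardization multiplies each of $M,Q,\Sigma$ on both sides by $\Sigma^{-1/2}$. For part (i), we may thus assume $\Sigma=I$. Let $B=M^{-1}$ and $H=QB$. Then
$$
h(u)=(u^\top Bu)^{1/2},\qquad q(u)=Hu/h(u).
$$
Since $\omega=d(u^\top q)-q^\top du$, the form $\omega$ is exact on $\mathbb S$ if and only if $\alpha/h$ is, where $\alpha=(Hu)^\top du$. Also, $M,I,Q$ are linearly dependent if and only if $I,B,H$ are.

Suppose that $I,B,H$ are dependent. If $B$ is a multiple of $I$, then $h$ is constant on $\mathbb S$, the matrix $H$ is symmetric, and $\alpha=\frac12d(u^\top Hu)$. Otherwise $H=aI+bB$ for some scalars $a,b$, and $\alpha/h=b\,dh$ on $\mathbb S$. In both cases, $\omega$ is exact.

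Conversely, suppose that $\alpha/h$ is exact and $n\ge3$. It is then closed, which means that
$$
h^2\,d\alpha=\big((Bu)^\top du\big)\wedge\alpha\qquad\text{on }\mathbb S. \tag{19}
$$
Take an orthonormal eigenbasis of $B$. At its $k$th vector, the right side of (19) vanishes, so $H_{ij}=H_{ji}$ for all $i,j\ne k$. As $n\ge3$, the matrix $H$ is symmetric. Hence $Q$ and $B$ commute, and $d\alpha=0$.

Equation (19) now says that $u,Bu,Hu$ are linearly dependent for every $u\in\mathbb S$. Diagonalize $B$ and $H$ simultaneously, and choose $u$ with no zero coordinate. This shows that $I,B,H$ are linearly dependent. Part (i) now follows from Theorems 1 and 3.

For part (ii), return to the original coordinates. The case $n=1$ is covered by Theorem 1. The penalty is a positive multiple of $\|x\|$. Under $x=M^{-1/2}z$, the function $\|x\|^2$ on $\partial\mathcal X$ becomes $z^\top M^{-1}z$ on $\mathbb S$. Its critical points are nondegenerate because the eigenvalues are distinct, and the same holds for its square root. Theorem 4 applies. ∎

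### A.8. Proof of Proposition 1

Write $y=\bar\xi$, $\varepsilon=1/(2N)$, and $\psi(r)=r^{-4}(\sqrt r-2)_+$. For $r>4$, the inequality $1-(1+s)^{-2/3}\le2s/3$ for $s\ge0$ gives
$$
0\le\theta=r\big[1-(1+\varepsilon\psi r^{3/2})^{-2/3}\big]\le\tfrac23\varepsilon\psi r^{5/2}\le\frac{2\varepsilon}{3r}<1.
$$

The objective of (2) is $F_y(x)+\theta\|x\|$. When $r-\theta>1$, its unique minimizer is $\big(1-(r-\theta)^{-3/2}\big)\,y/r$. Hence
$$
g=\delta-\hat x(y)=-\varepsilon\psi(r)\,y/r .
$$
This field is Lipschitz and vanishes for $r\le4$. For $r>4$ and $n\ge5$,
$$
\operatorname{div}g=-\varepsilon\Big(\psi'+\frac{n-1}r\psi\Big)\le-\varepsilon r^{-4}(r^4\psi)'=-\frac\varepsilon2r^{-9/2}.
$$
Optimality of $\delta$ in (2) gives
$$
\Delta(\delta,y)\le\theta\big(\|\hat x(y)\|-\|\delta\|\big)=\theta\varepsilon\psi\le\tfrac23\varepsilon^2r^{-9/2}.
$$
Since $\frac23\varepsilon^2-\frac{\varepsilon}{2N}=-\frac1{12N^2}$, the result follows from (5). ∎
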